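# Discontinuities of regression rank scores in nonlinear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the observations follow a nonlinear regression model

$$Y_i=g(x_i,\theta)+e_i,\qquad i=1,\dots,n,$$

with an intercept and $p$ further parameters. If $g$ is linear in $\theta$, the regression rank scores are continuous in the level $\alpha$, and the regression quantile fits $p+1$ observations. We show that intrinsic curvature destroys both properties, and we determine how often. The rank scores have at least of the order of $n$ discontinuities. The proportion of steps of the regression quantile at whose end the scores jump converges in distribution to an occupation time of a matrix Brownian bridge. With one nonlinear parameter, this limit becomes uniform on $(0,1)$ as the range of levels expands to $(0,1)$, whatever the design, the error density and the size of the curvature. The probability of fitting only $p$ observations is asymptotically an explicit multiple of the curvature divided by $\sqrt n$.

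## 1. Introduction

Let the observations satisfy

$$Y_i=g(x_i,\theta)+e_i,\quad i=1,\dots,n,\qquad g(x,\theta)=\theta_0+\tilde g(x,\theta^*),\tag{1.1}$$

where the $x_i$ are given, $\theta^*\in\mathbb R^p$, and the errors are i.i.d. with distribution function $F$ and density $f$.

In the linear case, the regression quantile of Koenker and Bassett [10] is a step function of the level $\alpha$, and on each step it fits $p+1$ observations exactly. The dual variables, which are the regression rank scores of Gutenbrunner and Jurečková [4], are continuous and piecewise linear in $\alpha$. Portnoy [16] bounded the number of steps by $O_p(n\log n)$. Knight [9] found the limit distribution of the regressors of the fitted observations.

Regression quantiles in model (1.1) were studied by Jurečková and Procházka [7], Koenker and Park [11] and, under weak dependence, Oberhofer and Haupt [15]. Mukherjee [14] and Jurečková [6] introduced nonlinear regression rank scores and obtained asymptotic representations of the same form as in the linear model. These first order results say nothing about the fine structure of the trajectories. In [6], continuity in $\alpha$ is invoked at the endpoints $0$ and $1$. Whether the scores are continuous in between does not seem to have been asked.

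In approximation theory it is known that a nonlinear $\ell_1$ fit may interpolate fewer points than it has parameters. Charalambous [2] gave second order optimality conditions for such problems. Jittorntrum and Osborne [5] connected strong uniqueness, which fails for such fits, with the quadratic convergence of algorithms. These results are deterministic, and we know of no statement on how frequent the phenomenon is.

We answer both questions for the scores of [6]. In a curved model the linear pattern, in which the quantile jumps and the scores stay continuous, occurs at a vanishing proportion of the steps. At the other steps either both jump or both move continuously. The sign of a rank statistic built from the second derivatives of $g$ decides between the two. Theorem 4.1 gives the limit law of the two counts, and Theorem 5.1 gives the exact asymptotic probability of fitting fewer than $p+1$ observations. Section 6 derives the uniform law.

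The counting method starts from the finite sample density of [10], combined with a local limit theorem as in [9] and [17]. We also use the smoothing argument of Stone [18] and the method of Kac [8] for counting zeros.

## 2. Regression rank scores and curvature

Put $d=p+1$, with $p\ge1$, and write $t=(t_0,t^*)$. Let $v(x,t)$ and $G(x,t)$ be the gradient and the Hessian of $g$ in $t$. They do not depend on $t_0$, and the first coordinate of $v$ is $1$. We write $v_i(t)=v(x_i,t)$ and $G_i(t)=G(x_i,t)$, and omit $t$ when $t=\theta$. The following conditions are assumed throughout.

**(A.1)** The $x_i$, which may depend on $n$, lie in a compact set $\mathcal X\subset\mathbb R^q$. The parameter space is $\mathbb R\times\Theta^*$, where $\Theta^*$ is compact and convex with $\theta^*$ in its interior. The function $\tilde g$ and its derivatives in $t^*$ up to the third order are continuous on $\mathcal X\times\Theta^*$.

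**(A.2)** The empirical distribution of $x_1,\dots,x_n$ converges weakly to some $\mu$. For $t^*\ne\theta^*$, the function $\tilde g(\cdot,t^*)-\tilde g(\cdot,\theta^*)$ is not $\mu$-a.e. constant.

**(A.3)** $\mu\{x:s'v(x)=0\}=0$ for every $s\neq0$.

**(A.4)** The density $f$ is positive, bounded and Lipschitz.

Put $r_i(t)=Y_i-g(x_i,t)$. We say that $t$ *fits* the observations with $r_i(t)=0$. A regression $\alpha$-quantile is a global minimizer of

$$L_\alpha(t)=\sum_{i}\{\alpha r_i^+(t)+(1-\alpha)r_i^-(t)\}.$$

Call $(t,a)$, with $a\in[0,1]^n$, a *stationary pair* at level $\alpha$ if

$$a_i=1\ \text{ when } r_i(t)>0,\qquad a_i=0\ \text{ when } r_i(t)<0,\tag{2.1}$$

$$\sum_i(a_i-1+\alpha)v_i(t)=0.\tag{2.2}$$

Every regression quantile in the interior of the parameter space belongs to a stationary pair [3]. Following [6], $a$ is then a vector of *regression rank scores*. A *version* is any choice of a quantile and its scores at each level. Our results hold for all versions.

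If $h$ is the set fitted by $t$, then (2.2) reads

$$\sum_{i\in h}a_iv_i(t)=S_\alpha(t),\qquad\text{where}\quad S_\alpha(t)=\sum_{i=1}^n\big(1-\alpha-\mathbf 1[r_i(t)>0]\big)v_i(t).\tag{2.3}$$

For a set $I$ of at most $d$ indices, let $V_I(t)$ have the rows $v_i(t)'$, $i\in I$, and let $\sigma_I(t)$ be its smallest singular value. If $|I|=p$, define the normal vector $U_I(t)$ by

$$s'U_I(t)=\det[s,V_I(t)'],\qquad s\in\mathbb R^d.$$

When it is nonzero, $u_I=U_I/\|U_I\|$ is the unit tangent of the curve $\{r_I=0\}$.

A point $t$ is *elemental* if it fits $d$ observations. By Sard's theorem, almost surely no $t$ fits more than $d$ observations, and $V_h(t)$ is nonsingular at every elemental $t$. We work on this event.

Since $L_\alpha$ is affine in $\alpha$, the levels at which a given $t$ is a regression quantile form a relatively closed interval. An elemental $t$ for which this interval is nonempty is a *step*. A step whose interval has right endpoint $\beta$ ends

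- with a *jump*, if every version of the quantile and every version of the scores is discontinuous at $\beta$;
- with a *slide*, if for some $\beta_1>\beta$ both are unique and continuous at every point of $[\beta,\beta_1]$, the quantile fits exactly $p$ observations on $(\beta,\beta_1)$, and at $\beta_1$ it is another step.

Next put

$$Q=\int vv'\,d\mu,\quad Q_n=\frac1n\sum_i v_iv_i',\quad\bar v=\int v\,d\mu,\quad \bar v_n(t)=\frac1n\sum_iv_i(t).$$

The matrix $Q$ is positive definite by (A.3). Let $G^\perp(x)$ be the residual of the entrywise projection of $G(x)$, in $L^2(\mu)$, on the coordinates of $v$. Let $G^\perp_{ni}$ be the corresponding least squares residual of $G_i$ on $v_i$. We call the model *curved* if $G^\perp$ is not $\mu$-a.e. zero.

The ratio $\|u'G^\perp u\|_{L^2(\mu)}/u'Qu$ is the intrinsic curvature of Bates and Watts [1] in the direction $u$, for the design $\mu$. Let $X_0,\dots,X_p$ be independent with law $\mu$, and let $U$ be the normal vector built as above from $v(X_1),\dots,v(X_p)$. The Cauchy–Binet formula gives $E\,U'QU=d!\det Q$. Define an average curvature and a finite measure on $\mathbb R^d$ by

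$$\gamma=\frac{E\|U'G^\perp U\|_{L^2(\mu)}}{E\,U'QU},\qquad \nu(A)=\frac{E\{|U'v(X_0)|\,|U'\bar v|\,\mathbf 1[U\in A]\}}{p!\det Q}.\tag{2.4}$$

The total mass $\kappa$ of $\nu$ is positive by (A.3).

**Lemma 2.1.** *In a curved model, $\|U'G^\perp U\|_{L^2(\mu)}>0$ almost surely. In particular $\gamma>0$.*

*Proof.* For some $j,k$ the matrix $A=\int G^\perp G^\perp_{jk}\,d\mu$ is nonzero, and it suffices to show that $U'AU\ne0$ a.s.

Suppose the quadratic form $A$ is nonzero on a subspace $\mathcal E$ of dimension at least $2$. It vanishes identically on at most two hyperplanes of $\mathcal E$. By (A.3), $v(X_1)$ is a.s. orthogonal neither to $\mathcal E$ nor to these hyperplanes. Hence $\mathcal E\cap v(X_1)^\perp$ is a hyperplane of $\mathcal E$ on which the form is nonzero. Start with $\mathcal E=\mathbb R^d$ and use $X_1,\dots,X_p$ in turn. $\square$

Finally, let $\psi_{i\alpha}=\mathbf 1[e_i>F^{-1}(\alpha)]-(1-\alpha)$ and

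$$W_n(\alpha)=n^{-1/2}\sum_i\psi_{i\alpha}G^\perp_{ni}.$$

A weighted empirical process with bounded weights and a convergent Gram matrix converges weakly in $D[0,1]$ to the corresponding Brownian bridge [12, Section 2.2]. Thus $W_n\Rightarrow W$, where $W$ is a continuous centered Gaussian process with

$$E\,W_{jk}(\alpha)W_{lm}(\beta)=(\alpha\wedge\beta-\alpha\beta)\int G^\perp_{jk}G^\perp_{lm}\,d\mu.$$

Likewise $n^{-1/2}\sum_i\psi_{i\alpha}v_i$ converges to a bridge $\mathbb B$ with covariance $(\alpha\wedge\beta-\alpha\beta)Q$.

Only Section 5 and the local limit estimate preparing it need a condition of Cramér's type:

**(A.5)** $\limsup_n\sup\big|n^{-1}\sum_j\exp\{\mathrm i\,\omega'v_j(t)\}\big|<1$, where the supremum is over $\omega=(\omega_0,\omega^*)$ with $1\le\|\omega^*\|\le n^{2/3}$ and over $t^*$ in a neighborhood of $\theta^*$.

**Remark 2.1.** Let $x_i=i/n$, let $\tilde g$ be real analytic near $[0,1]\times\Theta^*$, and let the coordinates of $v$ be linearly independent. Then (A.3) holds. So does (A.5). Indeed, the average differs from the corresponding integral by $O(\|\omega^*\|/n)$. The integral has modulus less than $1$, and by van der Corput's lemma it tends to $0$ as $\|\omega^*\|\to\infty$, uniformly for $t^*$ near $\theta^*$.

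## 3. Properties of stationary pairs

Fix $\varepsilon\in(0,\frac12)$ and put $J=[\varepsilon,1-\varepsilon]$ and $J_0=[\varepsilon/2,1-\varepsilon/2]$. Further, let

$$f_\alpha=f(F^{-1}(\alpha)),\qquad\theta_\alpha=(\theta_0+F^{-1}(\alpha),\theta^*),\qquad\delta_n=n^{-1/2}\log n,$$

and let $B_\alpha$ be the ball of radius $3\delta_n$ about $\theta_\alpha$. All assertions are for large $n$, and $c,C$ denote positive constants.

**Lemma 3.1.** *There are events $\Omega_n$, with $P(\Omega_n^c)=O(n^{-3d})$, on which the following hold uniformly in $\alpha\in J_0$.*

*(i) Every regression $\alpha$-quantile is within $\delta_n$ of $\theta_\alpha$, and $\|W_n(\alpha)\|\le\log n$.*

*(ii) If $t\in B_\alpha$ and $\|S_\alpha(t)\|\le n^{1/3}$, then*

$$nf_\alpha Q_n(t-\theta_\alpha)=\sum_i\psi_{i\alpha}v_i+O(n^{1/3}),\tag{3.1}$$

$$\sum_i\big(\mathbf 1[r_i(t)>0]-1+\alpha\big)G_i(t)=\sqrt n\,W_n(\alpha)+O(n^{1/3}).\tag{3.2}$$

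*(iii) If $s,t\in B_\alpha$ and $\|s-t\|\ge\delta_n^2$, then $\sum_i|r_i(s)|\,\mathbf 1[r_i(s)r_i(t)<0]\ge cn\|s-t\|^2$.*

Part (ii) is a quantitative form of the representations in [6] and [7].

*Proof.* The intercept of a regression quantile is a sample quantile of numbers $e_i+O(1)$. So, except with exponentially small probability, all quantiles with $\alpha\in J_0$ lie in a fixed compact set.

Cover this set and $J_0$ by grids of mesh $n^{-A}$, where $A=4d+1$. The probability that $d+1$ residuals are at most $Cn^{-A}$ in modulus at some grid point is $O(n^{Ad}n^{d+1}n^{-A(d+1)})=O(n^{-3d})$. Outside this event, passing to the nearest grid point changes at most $d$ signs. It therefore suffices to apply exponential inequalities on the grids.

By Hoeffding's inequality, $\sqrt nW_n(\alpha)$ and $S_\alpha(t)-ES_\alpha(t)$ are uniformly $O(\sqrt{n\log n})$. Also $n^{-1}\{L_\alpha(t)-L_\alpha(\theta_\alpha)\}$ converges uniformly to

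$$\int\!\!\int_0^{g(x,t)-g(x,\theta_\alpha)}\{F(F^{-1}(\alpha)+y)-\alpha\}\,dy\,d\mu(x),$$

which is continuous and is positive for $t\ne\theta_\alpha$. Thus the quantiles are uniformly consistent, and at them $S_\alpha=O(1)$ by (2.3). Now (i) follows from

$$ES_\alpha(t)=nf_\alpha Q_n(t-\theta_\alpha)+O(n\|t-\theta_\alpha\|^2).\tag{3.3}$$

For (ii), let $z$ be an entry of $v$ or $G$, and let $t\in B_\alpha$. The variables

$$(\mathbf 1[r_i(t)>0]-1+\alpha)z(x_i,t)-\psi_{i\alpha}z(x_i,\theta)$$

are bounded, with variances $O(\delta_n)$ and means $-f_\alpha z(x_i,\theta)v_i'(t-\theta_\alpha)+O(\delta_n^2)$. By Bernstein's inequality their sum is within $O(n^{1/3})$ of its mean. The entries of $v$ give (3.1). The entries of $G$, together with (3.1) and the orthogonality of $G^\perp_{ni}$ to $v_i$, give (3.2).

For (iii), at least $cn$ indices satisfy $|g(x_i,s)-g(x_i,t)|\ge c\|s-t\|$. For each of them, $Y_i$ falls in the middle third of the interval between these two values with probability at least $c\|s-t\|$. Chernoff's bound gives the claim, with failure probability $e^{-c\log^2n}$. $\square$

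On $\Omega_n$ the triples (level, quantile, scores) with level in $J_0$ form a compact set. Hence all versions are continuous at any level where the quantile and the scores are unique.

Let $(t,a)$ be stationary at $\alpha\in J_0$, with $t\in B_\alpha$. On $\Omega_n$, (3.2) gives

$$H:=-\sum_i(a_i-1+\alpha)G_i(t)=-\sqrt nW_n(\alpha)+O(n^{1/3})=O(\sqrt n\log n).$$

Add and subtract $\sum_i(a_i-1+\alpha)r_i(s)$ in $L_\alpha(s)$. Then (2.1), (2.2) and Taylor's formula give

$$L_\alpha(s)-L_\alpha(t)=D(s)+\tfrac12(s-t)'H(s-t)+O(n\|s-t\|^3),\tag{3.4}$$

where $D(s)=\sum_i\{(1-a_i)r_i^+(s)+a_ir_i^-(s)\}\ge0$.

If $(s,\tilde a)$ is stationary at a level $\tilde\alpha$ and $\|s-t\|\le\delta_n^2$, then subtracting the two equations (2.2) gives

$$\sum_i(\tilde a_i-a_i)v_i(s)+n(\tilde\alpha-\alpha)\bar v_n(s)=H(s-t)+O(n\delta_n^4)=O(n^{-1/2}\log^3n).\tag{3.5}$$

Call a set $I$ *firm* for $(t,a)$ if $\sigma_I(t)$ and all the numbers $a_i$, $1-a_i$, $i\in I$, are at least $n^{-1/10}$.

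**Lemma 3.2.** *Fix $\eta>0$. On $\Omega_n$, for $(t,a)$ as above:*

*(i) $L_\alpha(s)>L_\alpha(t)$ for all $s\in B_\alpha$ with $\|s-t\|\ge\delta_n^2$.*

*(ii) The point $t$ is the only regression $\alpha$-quantile if there is a firm set of size $d$, or a firm set $I$ of size $p$ with $u_I(t)'W_n(\alpha)u_I(t)\le-\eta$.*

*(iii) Let $|I|=p$, $r_I(t)=0$, $\sigma_I(t)>0$ and $u_I(t)'W_n(\alpha)u_I(t)\ge\eta$. If $D$ vanishes on an arc of $\{r_I=0\}$ issuing from $t$, then $t$ is not a regression $\alpha$-quantile.*

*Proof.* In (i), $D(s)\ge cn\|s-t\|^2$ by Lemma 3.1(iii), and this dominates the other terms of (3.4).

In (ii), by (i) and Lemma 3.1(i) we need only consider $0<\|s-t\|<\delta_n^2$. A firm set of size $d$ gives $D(s)\ge n^{-1/5}\|s-t\|-C\|s-t\|^2$, while the other terms are $O(n^{-1/2}\log^3n)\|s-t\|$. For a firm set of size $p$, let $y$ be the component of $s-t$ orthogonal to $u_I(t)$. Then (3.4) is at least

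$$\big(n^{-1/5}-Cn^{-1/2}\log^3n\big)\|y\|+\big(\tfrac14\eta\sqrt n-C\log^2n\big)\|s-t\|^2>0.$$

In (iii), (3.4) is negative at the points of the arc close to $t$. $\square$

We also need local limit estimates. The vector $S_\alpha(t)$ takes values in $(\mathbb Z-n\alpha)\times\mathbb R^p$. Let $m$ be the product of counting and Lebesgue measure on this set. The symbols $P^*$ and $E^*$ refer to the law obtained by fixing a bounded number of the $Y_i$ at arbitrary values. All estimates are uniform in these indices and values.

Let $\phi_\alpha(y)$ be the density of $\mathbb B(\alpha)$ at $f_\alpha Qy$, so that

$$\int\phi_\alpha(y)\,dy=(f_\alpha^d\det Q)^{-1}.\tag{3.6}$$

Define $\phi_{n\alpha}$ in the same way with $Q_n$ in place of $Q$. Let $\phi_{\alpha\beta}(y_1,y_2)$ be the density of $(\mathbb B(\alpha),\mathbb B(\beta))$ at $(f_\alpha Qy_1,f_\beta Qy_2)$.

For smoothing, let $K_0,\dots,K_p$ be i.i.d. and independent of the data, with all moments finite and with characteristic function vanishing outside $[-1/p,1/p]$. Put $K=(0,K_1,\dots,K_p)'$.

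**Lemma 3.3.** *(i) Let $k/n\to\alpha$ and $l/n\to\beta$, where $\alpha\ne\beta$ lie in $J_0$. Put $S_1=S_{k/n}(\theta_{k/n}+y_1/\sqrt n)$ and $S_2=S_{l/n}(\theta_{l/n}+y_2/\sqrt n)$. Then*

$$n^{d/2}E^*\Phi_1(S_1)\to\phi_\alpha(y_1)\!\int\!\Phi_1\,dm,\qquad n^dE^*\Phi_1(S_1)\Phi_2(S_2)\to\phi_{\alpha\beta}(y_1,y_2)\!\int\!\Phi_1\,dm\!\int\!\Phi_2\,dm.$$

*The convergence is uniform over bounded $y_1,y_2$ and over bounded equicontinuous families of $\Phi_1,\Phi_2$ with a common compact support.*

*(ii) Assume (A.5). Let $t=\theta_\alpha+y/\sqrt n\in B_\alpha$, let $\|u\|=1$, and put*

$$\tilde S=S_\alpha(t)+n^{-2/3}K,\qquad\tilde w=-u'W_n(\alpha)u+n^{-1/50}K_0.$$

*Under $P^*$, the vector $\tilde S$ has $m$-density $O(n^{-d/2})$. The joint density of $(\tilde S,\tilde w)$ at $(z,w)$ is*

$$n^{-d/2}\{\phi_{n\alpha}(y)\,\pi_{nu}(w)+O(n^{-1/4})\},$$

*uniformly in $t,u,w$ and bounded $z$. Here $\pi_{nu}$ is the density of the sum of $n^{-1/50}K_0$ and an independent centered normal variable with variance $\Sigma_n(u)=\alpha(1-\alpha)n^{-1}\sum_i(u'G^\perp_{ni}u)^2$.*

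*Proof.* For each fixed $R$, and $t^*$ tending to $\theta^*$,

$$\Delta(\omega):=\sum_i\{1-\cos\omega'v_i(t)\}\ge c_R\,n\min(1,\|\omega\|^2),\qquad|\omega_0|\le\pi,\ \|\omega^*\|\le R.$$

Near $0$ this follows from the positive definiteness of $Q$. Elsewhere it follows by compactness, since $\omega'v(X_0)$ has no atoms when $\omega^*\neq0$. Under (A.5) it holds with $R=n^{2/3}$ and a fixed constant.

For a real variable $\xi$ and an independent copy $\tilde\xi$,

$$|Ee^{\mathrm i\xi}|\le\exp\{-\tfrac12E(1-\cos(\xi-\tilde\xi))\}.\tag{3.7}$$

Hence the characteristic function of $S_\alpha(t)$ is $O(e^{-c\Delta(\omega)})$. That of $(S_1,S_2)$ is bounded by a product of two such factors. Indeed, if $\alpha<\beta$, the pair of indicators belonging to one observation takes each of the values $(0,0)$, $(1,0)$, $(1,1)$ with probability bounded away from zero.

For (i), add $\eta K$ to $S_1$, with $\eta>0$ fixed. By Fourier inversion, (3.3), the central limit theorem and dominated convergence, $n^{d/2}$ times the resulting density is bounded and tends to $\phi_\alpha(y_1)$ locally uniformly. The case $\eta=1$ shows that $S_1$ lies in any unit cube with probability $O(n^{-d/2})$. Therefore the smoothing changes $n^{d/2}E^*\Phi_1(S_1)$ by at most a constant times the expected modulus of continuity of $\Phi_1$ at $\eta\|K\|$. Let $\eta\to0$. The pair $(S_1,S_2)$ is treated identically in dimension $2d$.

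In (ii), the first claim follows directly by inversion. For the second, we need the characteristic function of $(S_\alpha(t),-u'W_n(\alpha)u)$ at $(\omega,\lambda)$ with $|\omega_0|\le\pi$, $\|\omega^*\|\le n^{2/3}$ and $|\lambda|\le n^{1/50}$. By (3.7) and the inequality $1-\cos(x+y)\ge\frac12(1-\cos x)-\frac12y^2$, it is $O(e^{-c\Delta(\omega)+C\lambda^2})$. This is smaller than any power of $n$ when $\|\omega\|\ge n^{-1/2+1/25}$. For smaller $\omega$, Taylor expansion of its logarithm gives

$$\exp\{\mathrm i\sqrt nf_\alpha\omega'Q_ny-\tfrac12n\alpha(1-\alpha)\omega'Q_n\omega-\tfrac12\lambda^2\Sigma_n(u)\}\,\{1+O(n^{-1/3})\}.$$

Here we used (3.3), the orthogonality of $G^\perp_{ni}$ to $v_i$, and the fact that $\mathbf 1[r_i(t)>0]$ and $\mathbf 1[e_i>F^{-1}(\alpha)]$ differ with probability $O(\delta_n)$. Inversion leaves an error $O(n^{-d/2+1/50-1/3})$. $\square$

## 4. Discontinuities of regression rank scores

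Let $t$ be elemental and fit $h$. Its *index* is $k=\#\{i:r_i(t)\le0\}$. The first coordinate of $S_{k/n}(t)$ vanishes, so that $S_{k/n}(t)=(0,\zeta)$ with $\zeta\in\mathbb R^p$. By (2.3), $t$ is stationary at level $\alpha$ if and only if the solution $a_h(\alpha)$ of

$$V_h(t)'a_h(\alpha)=(0,\zeta)+(k-n\alpha)\bar v_n(t)\tag{4.1}$$

lies in $[0,1]^d$. In that case $0\le k-n\alpha\le d$. We call $((x_i)_{i\in h},\zeta)\in\mathcal X^d\times\mathbb R^p$ the *mark* of $t$, disregarding the order of the $x_i$.

For a mark $(x,\zeta)$, let $V(x)$ be the matrix with rows $v(x_i)'$. Let $Z$ be the compact set of marks for which the line $(0,\zeta)+\mathbb R\bar v$ meets the parallelepiped $V(x)'[0,1]^d$. Let $Z^\circ\subset Z$ be the open set of marks for which the line meets the interior and, traversed in the direction $-\bar v$, leaves through the relative interior of a facet. The unit normal $u$ of that facet is, up to sign, a continuous function on $Z^\circ$. Define

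$$\Gamma(dx,d\zeta)=\frac{|\det V(x)|}{d!\det Q}\,\mu^d(dx)\,d\zeta.$$

Then $\Gamma(Z\setminus Z^\circ)=0$, because for such marks either $\det V(x)=0$ or the line meets a face of dimension $d-2$.

**Lemma 4.1.** *Let $\mathcal K\subset Z^\circ$ be compact and $\eta>0$. On $\Omega_n$, let $t$ be elemental, with $k/n\in J$, $\|t-\theta_{k/n}\|\le2\delta_n$ and mark in $\mathcal K$.*

*(i) The point $t$ is the only regression quantile on a subinterval of $[(k-d)/n,k/n]$ of length at least $c_{\mathcal K}/n$.*

*(ii) If $u'W_n(k/n)u\ge\eta$, the step $t$ ends with a jump. If also all nonzero residuals of $t$ exceed $(n\log n)^{-1}$ in modulus, the jump of the scores has $\ell_1$-norm $O(n^{-1/2}\log^6n)$.*

*(iii) If $u'W_n(k/n)u\le-\eta$, the step $t$ ends with a slide.*

*Proof.* We have $V_h(t)=V(x)+o(1)$ and $\bar v_n(t)=\bar v+o(1)$. By compactness of $\mathcal K$, the following hold with some $c=c_{\mathcal K}$:

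- $\sigma_h(t)\ge c$, and $a_h(\alpha)\in[c,1-c]^d$ on an interval of length $c/n$;
- at the last level $\alpha_+$ at which $t$ is stationary, one coordinate $a_j$ is $0$ or $1$, and those in $I=h\setminus\{j\}$ lie in $[c,1-c]$;
- the matrix $[\bar v_n(t),V_I(t)']$ has smallest singular value at least $c$.

In particular, $t$ is the only point within $O(\delta_n)$ of $t$ that fits $h$. Also $u_I(s)=\pm u+O(\delta_n)$ in that region. Applying (3.2) at two levels shows that $W_n(\alpha)=W_n(k/n)+o(1)$ when $|n\alpha-k|\le d+1$. Part (i) follows from Lemma 3.2(ii).

*Proof of (ii).* The residual $r_j$ changes sign at $t$ along the curve $\{r_I=0\}$. Thus, at level $\alpha_+$, $D$ vanishes on an arc on one side of $t$. By Lemma 3.2(iii), the step ends at some $\beta<\alpha_+$, and so its scores $a=a(\beta)$ satisfy $a_h\in(0,1)^d$.

In the interior of its interval, $t$ is the only quantile. Indeed, if the affine function $\alpha\mapsto L_\alpha(s)-L_\alpha(t)$ is nonnegative on the interval and vanishes at an interior point, it vanishes identically, contrary to (i). So every version has left limit $(t,a)$ at $\beta$.

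Let $(s,\tilde a)$ be any limit point of a version from the right. It consists of a $\beta$-quantile and its scores. Since $a_h\in(0,1)^d$, (3.4) shows that $t$ is the strict minimizer of $L_\alpha$ on one and the same neighborhood of $t$, for all $\alpha$ near $\beta$. As $t$ is not a quantile for $\alpha>\beta$, we get $s\ne t$. If $\tilde a=a$, then $s$ would fit $h$ and so equal $t$. Hence $\tilde a\ne a$, and the step ends with a jump.

To bound the jump, note that $\|s-t\|<\delta_n^2$ by Lemma 3.2(i). Formula (3.4) for the pair $(s,\tilde a)$, evaluated at $t$, gives

$$\sum_i|\tilde a_i-a_i|\,|r_i(t)|=O(n^{-3/2}\log^5n).$$

This bounds the coordinates outside $h$ as asserted, and (3.5) then bounds those in $h$.

*Proof of (iii).* By Lemma 3.2(ii), $t$ is the only quantile at $\alpha_+$. So the step ends at $\beta=\alpha_+$; put $a=a(\beta)$. Call $\alpha\in[\beta,\beta+1/n]$ *regular* if some $\alpha$-quantile $s$ fits $I$ and has scores $\tilde a$ equal to $a$ outside $I$. The regular levels form a closed set containing $\beta$.

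At a regular level no residual has opposite signs at $s$ and $t$, so $\|s-t\|<\delta_n^2$ by Lemma 3.1(iii). Then (3.5) gives

$$\|\tilde a-a\|+n(\alpha-\beta)=O(n^{-1/2}\log^3n).\tag{4.2}$$

Thus $I$ is firm for $(s,\tilde a)$, and $s$ is the only quantile by Lemma 3.2(ii). Its scores are unique, since the gradients at the fitted observations are linearly independent. Hence all versions are continuous at regular levels.

For $\alpha$ slightly above $\beta$, continuity keeps $\tilde a_I$ in $(0,1)^p$, so that $s$ fits $I$. It also preserves the signs of the residuals outside $h$. Since $s\ne t$, we have $r_j(s)\ne0$. Hence $\tilde a_j\in\{0,1\}$, and $\tilde a_j=a_j$ by continuity. These levels are therefore regular, and their quantiles fit only $I$.

Let $(\beta,\beta_1)$ be the maximal interval of such levels. Then $\beta_1$ is regular, and $\beta_1<\beta+1/n$ by (4.2). If its quantile fitted only $I$, continuity would extend the interval. So that quantile is elemental. $\square$

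Let $\Pi_n$ be the measure that puts mass $1/n$ at $(k/n,\text{mark})$ for every step with $k/n\in J$.

**Lemma 4.2.** *The measure $\Pi_n$ converges weakly, in probability, to the product of Lebesgue measure on $J$ and the restriction of $\Gamma$ to $Z$. Moreover, only $o_p(n)$ of these steps have a nonzero residual of modulus at most $(n\log n)^{-1}$.*

*Proof.* Fix $M>0$ and a continuous, compactly supported function $\Phi\ge0$ of the mark. Let $\Xi_k$ be the sum of $\Phi$ over all elemental $t$ of index $k$ with $\|t-\theta_{k/n}\|\le M/\sqrt n$. The area formula for the map $t\mapsto(g(x_i,t))_{i\in h}$ gives

$$E\,\Xi_k=\sum_{|h|=d}\int|\det V_h(t)|\prod_{i\in h}f\big(g(x_i,t)-g(x_i,\theta)\big)\,E^*\{\Phi(x_h,\zeta)\mathbf 1[\zeta_0=0]\}\,dt.\tag{4.3}$$

Here the integral is over the ball of radius $M/\sqrt n$, $(\zeta_0,\zeta)=S_{k/n}(t)$, and $E^*$ fixes $Y_i=g(x_i,t)$ for $i\in h$. By Lemma 3.3(i) and (A.2), as $k/n\to\alpha$,

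$$E\,\Xi_k\to P_M(\alpha)\Gamma(\Phi),\qquad P_M(\alpha)=P\{\|(f_\alpha Q)^{-1}\mathbb B(\alpha)\|\le M\}.$$

If $l/n\to\beta\ne\alpha$, the sets fitted in $\Xi_k$ and in $\Xi_l$ are disjoint, because their errors lie near different quantiles of $F$. The same formula for pairs of sets gives $E\,\Xi_k\Xi_l\to P_M(\alpha,\beta)\Gamma(\Phi)^2$, where $P_M(\alpha,\beta)\le1$ is the corresponding joint probability.

Suppose first that $\Phi$ is supported in $Z^\circ$. By Lemma 4.1(i), $\Xi_k\le C$ on $\Omega_n$. Always $\Xi_k\le Cn^d$, since each $h$ contributes at most one point. Hence $E\,\Xi_k^2=O(1)$. For any interval $J_1\subset J$, dominated convergence now gives

$$\limsup_n E\Big(\frac1n\sum_{k/n\in J_1}\Xi_k-|J_1|\,\Gamma(\Phi)\Big)^2\le2\Gamma(\Phi)^2\sup_{\alpha\in J}\{1-P_M(\alpha)\}.$$

The right side tends to $0$ as $M\to\infty$. By (3.1), all steps lie in their balls of radius $M/\sqrt n$ with probability as close to $1$ as we please, once $M$ and $n$ are large. On that event and $\Omega_n$, the normalized sum equals $\Pi_n(\mathbf 1_{J_1}\Phi)$, by Lemma 4.1(i). This proves convergence on compact subsets of $J\times Z^\circ$.

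For general $\Phi$, the normalized sum is still an upper bound for $\Pi_n(\mathbf 1_{J_1}\Phi)$ on the same event. By (4.1), the marks of steps lie within $o(1)$ of $Z$. Take $\Phi=1$ near the compact null set $Z\setminus Z^\circ$, with $\Gamma(\Phi)$ small. Markov's inequality shows that the remaining mass is arbitrarily small in probability.

Finally, take $\Phi=1$ near $Z$, and insert in (4.3) the requirement that $|r_i(t)|\le(n\log n)^{-1}$ for some $i\notin h$. Conditioning on $Y_i$ as well and summing over $i$, we obtain $O(1/\log n)$ for each $k$. This gives the last claim. $\square$

Let $N_n$ be the number of steps that end in $J$. Let $N_n^+$ and $N_n^-$ count those among them that end with a jump and with a slide, respectively.

**Theorem 4.1.** *Let the model be curved and satisfy (A.1)–(A.4). Then*

$$\frac1n\big(N_n,\,N_n^+,\,N_n^-\big)\ \Rightarrow\ \big((1-2\varepsilon)\kappa,\ T_+,\ T_-\big),\qquad T_\pm=\int_\varepsilon^{1-\varepsilon}\nu\{u:\pm u'W(\alpha)u>0\}\,d\alpha,$$

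*and $T_++T_-=(1-2\varepsilon)\kappa$ almost surely. In particular, all but $o_p(n)$ of the steps end with a jump or a slide. All but $o_p(n)$ of these jumps of the scores have $\ell_1$-norm at most $n^{-1/2}\log^7n$.*

*Proof.* A step ends within $d/n$ of $k/n$. Lemma 4.2, with a smaller $\varepsilon$, shows that replacing "ends in $J$" by "$k/n\in J$" changes the counts by $o_p(n)$.

We first identify the law of the direction $u$ under $\Gamma$. Consider the two parallel facets of $V(x)'[0,1]^d$ spanned by $p$ of the gradients, with normal vector $U$. If $U'\bar v\ne0$, lines in the direction $-\bar v$ leave through exactly one of them. The corresponding $\zeta$ form the projection of this facet along $\bar v$, which has volume $|U'\bar v|$. Summing over the $d$ pairs of facets and comparing with (2.4), we see that the line $\mathbb Ru$ has the same distribution under $\Gamma$ on $Z$ as under $\nu$. Hence $N_n/n\to(1-2\varepsilon)\kappa$ in probability.

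By Lemma 2.1, $u'W(\alpha)u$ is a nondegenerate normal variable for $\nu$-almost all $u$. Fubini's theorem gives $T_++T_-=(1-2\varepsilon)\kappa$.

Let $0\le\Phi\le1$ be continuous with compact support in $Z^\circ$. Let $0\le\chi\le1$ be continuous, equal to $0$ on $(-\infty,\eta]$ and to $1$ on $[2\eta,\infty)$. By Lemma 4.1,

$$N_n^\pm/n\ge A_n^\pm-o_p(1),\qquad A_n^\pm=\int\Phi\,\chi(\pm u'W_n(\alpha)u)\,d\Pi_n.$$

The limit of $\Pi_n$ is deterministic, so $(\Pi_n,W_n)$ converges jointly. Thus $(A_n^+,A_n^-)$ converges in distribution to the corresponding pair of integrals of $W$. These tend almost surely to $(T_+,T_-)$ as $\eta\downarrow0$ and $\Phi\uparrow\mathbf 1_{Z^\circ}$. Since $N_n^++N_n^-\le N_n$ and $T_++T_-=\lim N_n/n$, the two lower bounds force the asserted convergence.

The last assertion follows from Lemma 4.1(ii) and Lemma 4.2. $\square$

**Corollary 4.1.** *Under the same conditions, let $D_n$ be the number of levels in $(0,1)$ at which every version of the regression rank scores is discontinuous. Then*

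$$\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}P(D_n\ge\eta n)=1.$$

*Proof.* Each step covered by Lemma 4.1(ii) is the only quantile just before its endpoint, so these endpoints are distinct. Hence $D_n\ge N_n^+-o_p(n)$. A nondegenerate Brownian bridge is a.s. positive on a set of positive measure. Therefore $T_+$ increases to an a.s. positive limit as $\varepsilon\downarrow0$. $\square$

**Remark 4.1.** The limit in Theorem 4.1 does not depend on $f$. As in [6], the levels are restricted to a fixed interval $[\varepsilon,1-\varepsilon]$. The theorem counts discontinuities at the ends of steps, and we claim no upper bound for $D_n$ itself.

## 5. Probability of a non-elemental regression quantile

In this section $\alpha\in(0,1)$ is fixed, $\varepsilon$ is chosen so that $\alpha\in J$, and (A.5) holds. If $p=1$, we let $n$ run through values for which $n\alpha$ stays bounded away from the integers, for example odd $n$ when $\alpha=\frac12$. Put

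$$\ell=n^{-11/10},\qquad\tau=n^{-1/100},\qquad C_0=\sup\|v(x,t)\|.$$

A point $s$ is *separated* from the observations outside $I$ if $|r_j(s)|>2C_0\ell$ for all $j\notin I$.

**Lemma 5.1.** *Outside an event of probability $o(n^{-1/2})$, every non-elemental regression $\alpha$-quantile $t$ fits a set $I$ of exactly $p$ observations, is separated from the others, and has $\sigma_I(t)>2\tau$.*

*Proof.* Let $s\in B_\alpha$ and $1\le|I|=k\le p$. Let $A$ be the $\varrho$-neighborhood of a translate of $\sum_{i\in I}[-1,1]v_i(s)$, where $\varrho=C\ell\sqrt n\log n$. Since $v_i(s)$ has first coordinate $1$, $m(A)$ is at most the volume of $A+[0,1]v_i(s)$ for any $i\in I$. This volume is $O(\varrho^{d-k})$. If $k=p$ and $\sigma_I(s)\le3\tau$, it is $O(\varrho\tau)$. The smoothing in Lemma 3.3(ii) exceeds $\varrho$ with probability smaller than any power of $n$. Hence

$$P^*(S_\alpha(s)\in A)=O(n^{-d/2}\varrho^{d-k}),\tag{5.1}$$

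with an extra factor $\tau$ in the second case.

On $\Omega_n$, let $t$ be a non-elemental quantile with scores $a$, and let $I$ be the set it fits. If this set is empty, then $n\alpha$ is an integer by (2.2), so $p\ge2$. In that case shift the intercept until some residual $r_i$ vanishes, which preserves stationarity with the same $a$, and take $I=\{i\}$. In all cases $1\le k=|I|\le p$, and $a_i\in\{0,1\}$ outside $I$.

Let $I_1=\{i:|r_i(t)|\le2C_0\ell\}$ and $k_1=|I_1|$. Take an $\ell$-net of $B_\alpha$ with $O((\delta_n/\ell)^d)$ points, and let $s$ be its point nearest to $t$. Then $|r_i(s)|\le3C_0\ell$ on $I_1$. By a union bound, $k_1\le10d+10$ except with probability $O(1/n)$.

The signs of the residuals outside $I_1$ agree at $s$ and $t$. Therefore

$$S_\alpha(s)=\sum_{i\in I_1}\big(a_i-\mathbf 1[r_i(s)>0]\big)v_i(s)+H(s-t)+O(n\ell^2),$$

and $S_\alpha(s)$ lies in one of at most $3^{k_1}$ sets of the form $A$. Condition on $Y_i$, $i\in I_1$, apply (5.1), and sum over $s$ and $I\subset I_1$. The probability of given $(k,k_1)$ is at most

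$$C(\delta_n/\ell)^d(n\ell)^{k_1}n^{-d/2}\varrho^{d-k}=O\big(n^{-(d-k)/2-(k_1-k)/10}\log^{2d}n\big).$$

This is $o(n^{-1/2})$ unless $k=k_1=p$. In that case the condition $\sigma_I(t)\le2\tau$ gives the extra factor $\tau$. $\square$

**Theorem 5.1.** *Under (A.1)–(A.5), with the above convention for $p=1$,*

$$\lim_{n\to\infty}\sqrt n\,P(\text{some regression }\alpha\text{-quantile fits at most }p\text{ observations})=\frac{(p+1)\,\gamma}{f(F^{-1}(\alpha))}\sqrt{\frac{\alpha(1-\alpha)}{2\pi}}.$$

*The same limit holds for the event that the quantile is unique and fits exactly $p$ observations.*

*Proof.* We enclose the two events between two counts of zeros along the curves $\{r_I=0\}$, and then compute the expectations of these counts.

For $|I|=p$, let

$$\mathcal C_I=\{s:\ \|s-\theta_\alpha\|<2\delta_n,\ r_I(s)=0,\ \sigma_I(s)>\tau\}.$$

Since $V_I$ varies by $o(\tau)$ over the ball, $\mathcal C_I$ is a graph of small slope over a line and has length $O(\delta_n)$. With $u=u_I(s)$, define $b\in\mathbb R^p$, $\xi\in\mathbb R$ and $w\in\mathbb R$ as functions of $s$ by

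$$S_\alpha(s)=V_I(s)'b+\xi u,\qquad w=-u'W_n(\alpha)u.$$

By (2.3), a point that fits exactly $I$ is stationary if and only if $\xi=0$ and $b\in[0,1]^p$.

Fix $\eta>0$. Let $2\ell R^+$ be the total length, over all $I$, of the points of $\mathcal C_I$ at which

$$b\in[-\tau,1+\tau]^p,\qquad|\xi|\le\ell\sqrt n\,(w+\eta),\qquad|w|\le\log n.\tag{5.2}$$

Let $2\ell R^-$ be the total length of the separated points at which

$$b\in[2\tau,1-2\tau]^p,\qquad|\xi|\le\ell\sqrt n\,(w-\eta),\qquad|w|\le\log n.\tag{5.3}$$

*Comparison of the events with $R^\pm$.* On $\Omega_n$, consider the arc of $\{r_I=0\}$ of length $2\ell$ centered at a separated point of $\mathcal C_I$ where $S_\alpha=O(1)$. Parametrize it by arc length. No residual changes sign on it, $\dot u=O(1/\tau)$, and $S_\alpha=O(1+n\ell)=O(1)$. By (3.2), $\dot S_\alpha=-\sqrt nW_n(\alpha)u+O(n^{1/3})$. Consequently, along the arc $w$ varies by $o(1)$, $b$ varies by $O(\ell\sqrt n\,\tau^{-1}\log n)=o(\tau)$, and

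$$\dot\xi=\sqrt n\,(w+o(1)).\tag{5.4}$$

At a quantile as in Lemma 5.1 we have $\xi=0$, $b\in[0,1]^p$, and $w>-\eta/4$ by Lemma 3.2(iii). By (5.4), the whole arc centered there satisfies (5.2). Thus $R^+\ge1$.

Conversely, by (5.4), a point counted in $R^-$ lies within arc length $\ell$ of a zero $t$ of $\xi$. There $b\in[\tau,1-\tau]^p$ and $w\ge\eta/2$, and $t$ fits exactly $I$. By Lemma 3.2(ii), $t$ is the only regression quantile. All counted points therefore lie on one arc of length $2\ell$, and $R^-\le1$. Off $\Omega_n$ we have $R^-=O(n^d)$. It follows that

$$ER^--o(n^{-1/2})\le P(\text{unique quantile, fitting exactly }p)\le P(\text{some quantile fits at most }p)\le ER^++o(n^{-1/2}).\tag{5.5}$$

*The expectations.* The coarea formula gives

$$ER^\pm=\frac1{2\ell}\sum_{|I|=p}\int\|U_I(s)\|\prod_{i\in I}f\big(g(x_i,s)-g(x_i,\theta)\big)\,P^*(s\text{ is counted in }R^\pm)\,ds.$$

The integral is over $\|s-\theta_\alpha\|<2\delta_n$, $\sigma_I(s)>\tau$, and $P^*$ fixes $Y_i=g(x_i,s)$ for $i\in I$.

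For $|\tau_1|\le3\tau$ and $0\le\varrho=o(1)$,

$$m\{V_I(s)'b+\xi u:\ b\in[-\tau_1,1+\tau_1]^p,\ |\xi|\le\varrho\}=2\varrho\{\|U_I(s)\|+O(\tau)\}.\tag{5.6}$$

To see this, parametrize each hyperplane of $(\mathbb Z-n\alpha)\times\mathbb R^p$ by $(b_2,\dots,b_p,\xi)$. The Jacobian is $\|U_I(s)\|$. For given values of these parameters, exactly one hyperplane gives $b_1\in[0,1)$. If $p\ge2$, this $b_1$ is within $3\tau$ of an integer only for a set of $b_2$ of measure $O(\tau)$. If $p=1$, it never is, by our convention on $n\alpha$.

Outside an event of probability smaller than any power of $n$, the smoothing in Lemma 3.3(ii) changes $b$ by $o(\tau)$, $\xi$ by $o(\ell\sqrt n)$ and $w$ by $o(1)$. By (5.1), with one more observation fixed, the separation required in $R^-$ costs a probability $O(n\ell\cdot n^{-d/2}\ell\sqrt n\log n)$. A centered normal variable of variance $\Sigma$ has expected positive part $\sqrt{\Sigma/2\pi}$. So, with $s=\theta_\alpha+y/\sqrt n$, Lemma 3.3(ii) and (5.6) show that the probability in the integrand is

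$$2\ell\,n^{(1-d)/2}\Big[\phi_{n\alpha}(y)\Big\{\|U_I(s)\|\sqrt{\Sigma_n(u)/2\pi}+O(\eta)+o(1)\Big\}+O(n^{-1/11})\Big].$$

The last term is negligible after integration over $\|y\|<2\log n$. Moreover, uniformly in $I$ and $s$,

$$\|U_I(s)\|^2\sqrt{\Sigma_n(u)}=\sqrt{\alpha(1-\alpha)}\,\|U_I(\theta)'G^\perp U_I(\theta)\|_{L^2(\mu)}+o(1).$$

The right side is $o(1)$ where $\sigma_I(s)\le\tau$, so that restriction can be dropped. Integrate by (3.6) and sum over the $\binom np$ sets $I$, using (A.2). This gives

$$\sqrt n\,ER^\pm=\sqrt{\frac{\alpha(1-\alpha)}{2\pi}}\ \frac{E\|U'G^\perp U\|_{L^2(\mu)}}{p!\,f_\alpha\det Q}+O(\eta)+o(1).$$

By (2.4), the last fraction equals $d\gamma/f_\alpha$. Let $\eta\downarrow0$ in (5.5). $\square$

## 6. Application: Models with one nonlinear parameter

Many familiar models are nonlinear through a single parameter. Consider

$$g(x,\theta)=\theta_0+\sum_{j=1}^{p-2}\theta_jz_j(x)+\theta_{p-1}\,\varphi(x,\theta_p),\qquad\theta_{p-1}\ne0.\tag{6.1}$$

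Examples are the exponential regression $\theta_0+\theta_1e^{-\theta_2x}$ and the Michaelis–Menten regression with a baseline, $\theta_0+\theta_1x/(\theta_2+x)$. Take $x_i=i/n$ and a rectangle $\Theta^*\subset(0,\infty)^2$. In both examples the parameters are identifiable, and the three coordinates of $v$ together with $G_{22}$ are analytic and linearly independent. By Remark 2.1, both models satisfy the conditions on the design and the regression function, and both are curved.

**Corollary 6.1.** *Let model (6.1) be curved and satisfy (A.1)–(A.4), and let $\mathbb B_0$ be a standard Brownian bridge. Then*

$$\frac{N_n^+}{N_n}\ \Rightarrow\ \frac1{1-2\varepsilon}\int_\varepsilon^{1-\varepsilon}\mathbf 1[\mathbb B_0(\alpha)>0]\,d\alpha,\tag{6.2}$$

*and for every $z\in[0,1]$,*

$$\limsup_{n\to\infty}\big|P(N_n^+/N_n\le z)-z\big|\le2\varepsilon.\tag{6.3}$$

*The constant in Theorem 5.1 is $(p+1)\gamma=(Q^{-1})_{pp}\,\|G_{pp}^\perp\|_{L^2(\mu)}$, where coordinates are numbered $0,\dots,p$.*

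*Proof.* The mixed derivative $G_{p-1,p}$ is the last coordinate of $v$ divided by $\theta_{p-1}$, so its residual vanishes. Thus $G^\perp_{pp}$ is the only nonzero entry of $G^\perp$, and

$$u'W(\alpha)u=u_p^2\,\|G^\perp_{pp}\|_{L^2(\mu)}\,\mathbb B_0(\alpha).$$

By Lemma 2.1, $u_p\ne0$ for $\nu$-almost all $u$, and (6.2) follows from Theorem 4.1.

The limit in (6.2) differs by at most $2\varepsilon$ from $\int_0^1\mathbf 1[\mathbb B_0(\alpha)>0]\,d\alpha$. By Lévy's theorem [13], this integral is uniformly distributed on $(0,1)$. This proves (6.3).

Finally, the Cauchy–Binet formula gives $EU_p^2=p!\,(Q^{-1})_{pp}\det Q$. Insert this in (2.4). $\square$

In these models the proportion of steps at which the rank scores jump therefore remains random however large the sample is. For small $\varepsilon$, it is about as likely to be below one tenth as to lie between $0.45$ and $0.55$.
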